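# Which Sensing Ranges Can Jam a Safe Swarm of Unit-Step Grid Robots? Pell's Equation in the Plane and a Criterion for Large Ranges in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In the swarm model of Coppola, Guo, Gill and de Croon, grid robots move one at a time, and only when their own sensors show that the move causes neither a collision nor a separation. We ask for which sensors this caution can immobilize the whole swarm. For planar robots with eight unit steps and a round sensor of range $\rho\ge\sqrt2$, such a jam exists exactly when $\lfloor\rho^2\rfloor=m^2$ and $m^2-2j^2=1$ for some integer $j$, that is, for $m=3,17,99,577,\dots$ This follows from a dichotomy for all convex sensors that have the symmetries of the square and see the eight surrounding cells. Either every pattern drawn with a $3\times3$ brush can be reached from every connected start, in a number of steps of optimal worst-case order, or no large pattern at all can be reached from every start. In three dimensions, we find an exact jamming criterion for round sensors of sufficiently large range. For the 26 unit steps, it is expressed by three binary quadratic forms. We also show that the range used in the original planar simulations admits a jam of 24 robots in three dimensions.

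## 1 Introduction

A swarm of simple robots has to remain collision-free and connected (safety), and it has to reach its goal (liveness). Coppola et al. (2018) obtain safety by deleting every action that an agent cannot verify to be harmless. A local state with no remaining action is called *blocked*. Their liveness argument then assumes that the desired pattern is the only one in which no agent moves. They test this by enumeration, for one pattern and one swarm size at a time, and suggest a longer sensing range when the test fails.

There is a question to settle before any pattern is chosen: **for which sensors can all agents be blocked at once?** We call such an arrangement *jammed*. A swarm that starts in a jam stays there, whatever its desired states are. In continuous space with a round sensor, an agent at a corner of the convex hull can always move slightly inward. On a grid, the permitted directions may miss every available step. Whether this can happen to all agents together turns out to depend on the arithmetic of the range.

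We prove the following, for agents that move one at a time.

1. **A dichotomy in the plane (Theorem 1).** Consider eight unit steps and a convex sensor that has the symmetries of the square and sees the eight surrounding cells. If the sensor sees one of two specific cells, there is no jam, the random behavior of Coppola et al. forms a line from every connected start, and every thick pattern (Definition 5) is reachable. If it sees neither, there are jams of every large size.
2. **Round sensors (Corollary 1).** The ranges $\rho\ge\sqrt2$ that jam are given by Pell's equation. For example, range $3$ jams, while $2.9$ and $3.2$ do not.
3. **A criterion in space (Theorem 2).** For any fixed finite symmetric set of primitive steps and all sufficiently large round sensors, a jam exists exactly when each step, together with its opposite, can be obstructed by a single link. For unit steps this happens far more often than in the plane (Corollary 2).

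Sect. 2 reviews earlier work and Sect. 3 fixes the model. Sect. 4 develops the method and settles the plane, and Sect. 5 treats three dimensions. Sect. 6 discusses the scope of the results, and Sect. 7 concludes.

## 2 Related work and research context

In continuous space, memoryless robots with a round sensor can converge or gather while staying connected (Ando et al. 1999; Flocchini et al. 2005), also in three dimensions (Braun et al. 2020). The range is only a unit of length there, although the shape of the sensor can matter. Castenow et al. (2021) showed that forming a line of maximal length is unsolvable with circular ranges in their model, and gave a convergent algorithm for square ranges.

Work on lattices usually fixes the neighborhood. Gordon et al. (2004) studied a discrete analog of gathering with limited sensing. Fischer et al. (2017) gather synchronous robots that may merge, are connected through adjacent cells, and see to distance seven. Navarra and Piselli (2023) form a line on the triangular grid in $O(N^2)$ moves, with a two-hop view and temporary disconnections. Reachability under connectivity-preserving moves is known for sliding squares (Dumitrescu and Pach 2006), for hole-free binary images (Bose et al. 2009), and for hole-free particle systems with locally checked moves (Cannon et al. 2016). These three results concern links between adjacent cells.

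Immobile configurations are also known in other models, such as self-avoiding walks under local moves (Madras and Sokal 1987) and a minimal aggregation controller (Daymude et al. 2021).

Two ideas in Sect. 4 are borrowed. Flattening a swarm by moving its extreme agents in one direction appears in Flocchini et al. (2005) and Castenow et al. (2021), and Navarra and Piselli (2023) combine it with sideways steps. Passing a vacancy through a solid region is standard in modular robotics; see, for example, Akitaya et al. (2024).

The model and the safety rule are those of Coppola et al. (2018). To our knowledge, the sensors that admit a jam have not been classified before, and their dependence on number theory has not been observed.

## 3 Problem Definition

The swarm is subject to the following constraints.

- **C1:** The agents are identical, anonymous and memoryless. They neither communicate nor know their positions.
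- **C2:** They occupy distinct cells of $\mathbb Z^d$, where $d=2$ or $3$.
- **C3:** An agent at $v$ senses which cells of $v+L$ are occupied. The *sensor layout* $L$ is finite, with $0\in L=-L$.
- **C4:** An action moves an agent from $v$ to $v+e$, with $e$ in a finite set $\mathcal A$. Unless stated otherwise, $\mathcal A=\{-1,0,1\}^d\setminus\{0\}$, the *unit steps*.

We also make three assumptions.

- **A1:** The swarm starts connected, in the sense defined below.
- **A2:** The agents agree on the coordinate directions.
- **A3:** One agent moves at a time.

**Definition 1.** Distinct cells $u,v$ are **linked** if $u-v\in L$. A **pattern** is a set of $N\ge2$ cells that is connected under links, taken up to translation. The **neighbors** $\mathcal N(v)$ of an agent are the agents linked to it. Its **local state** is the set of offsets $\mathcal N(v)-v$.

**Definition 2.** An action $e$ is **safe** for $v$ if $e\in L$, the cell $v+e$ is empty, and the set $\mathcal N(v)\cup\{v+e\}$ is connected under its own links. A pattern is **jammed** if no agent has a safe action. One pattern is **reachable** from another if a sequence of safe actions leads to it.

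No less cautious local rule can guarantee safety.

**Proposition 1.** *A safe action turns a pattern into a pattern. An action that is not safe causes a collision or a separation in some pattern in which the agent has the same local state.*

*Proof.* Write $w=v+e$. If $e$ is safe, then $w$ is linked to a neighbor of $v$, and paths through $v$ can be rerouted inside $\mathcal N(v)\cup\{w\}$.

Otherwise, consider $P'=\{v\}\cup\mathcal N(v)$. If $w\in P'$, there is a collision. If $\mathcal N(v)\cup\{w\}$ is disconnected, there is a separation. In the remaining case $e\notin L$ and $w$ is linked to a neighbor of $v$. Then $v$ has the same local state in the pattern $P'\cup\{w\}$, where it collides. ∎

The **baseline behavior** of Coppola et al. for a target $P$ is as follows. An agent stays still if its local state occurs in $P$ or if it has no safe action. At each time step, one of the other agents is drawn uniformly and takes a uniformly drawn safe action.

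**Definition 3.** The **round** layout of range $\rho$ is $\{a\in\mathbb Z^d:|a|^2\le R\}$, where $R=\lfloor\rho^2\rfloor$. A planar layout is **convex omni-directional** if $L=K\cap\mathbb Z^2$, where $K$ is compact, convex, invariant under the eight symmetries of the square, and contains $(1,1)$.

Round planar layouts with $\rho\ge\sqrt2$ are convex omni-directional. Every convex omni-directional layout has the *box property*: if $(x,y)\in L$, then $(x',y')\in L$ for all integers with $|x'|\le|x|$ and $|y'|\le|y|$.

## 4 Method Description

We first identify the links that obstruct an action. In the plane, we then show that such links can be closed into a jammed ring if every action has one, and that otherwise any swarm can be taken apart.

### 4.1 Pins and Free Actions

**Definition 4.** A **pin** for an action $e$ is an offset $a\in L$ such that $a+e\notin L$ and $a-e\notin L$. An action without a pin is **free**.

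**Lemma 1.** *Let $L$ be round, or let $L$ be convex omni-directional and $e$ a unit step. If $e$ is free, $a\in L$ and $a\cdot e\ge0$, then $a-e\in L$.*

*Proof.* In both cases $L=K\cap\mathbb Z^d$, with $K$ convex and invariant under reflection in $e^\perp$. The line $a+\mathbb Re$ therefore meets $K$ in a segment centered on $e^\perp$. The point $a+e$ is at least as far from $e^\perp$ as $a-e$. So if $a-e\notin L$, then $a+e\notin L$, and $a$ is a pin. ∎

For the rest of Sect. 4, let $L$ be convex omni-directional, and put

$$m=\max\{x:(x,0)\in L\},\qquad j=\max\{x:(x,x)\in L\}.$$

Then $1\le j\le m$, and $L\subseteq[-m,m]^2$.

**Lemma 2.**

1. *If $(m,1)\in L$, the four axis steps are free. Otherwise $(m,0)$ is the only maximizer of $x$ on $L$.*
2. *If $(j+1,j-1)\in L$, the four diagonal steps are free. Otherwise $(j,j)$ is the only maximizer of $x+y$ on $L$.*

*Proof.* By the box property, a pin for $(0,1)$ has the form $(x,0)$, and there is none if $(m,1)\in L$. If $(m,1)\notin L$, the box property excludes every $(m,y)$ with $y\ne0$. With symmetry, this proves part 1.

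For part 2, take $e=(1,-1)$. If $a=(x,y)\in L$ and $x\ne y$, the segment from $(x,y)$ to $(y,x)$ contains $a+e$ or $a-e$. A pin thus has the form $(x,x)$ with $|x|\le j$. If $(j+1,j-1)\in L$, then $(-j+1,-j-1)\in L$ as well. The segment between these points contains $(x,x)+e$ for all $|x|\le j$, so there is no pin.

Finally, suppose that $(x,y)\in L\setminus\{(j,j)\}$ has $x+y\ge2j$. By the choice of $j$ and by symmetry, we may assume $x>y$, so $x\ge j+1$. If $y\ge j$, the box property gives $(j+1,j-1)\in L$. If $y\le j-1$, the segment from $(x,y)$ to $(y,x)$ contains $(x+y-j+1,\,j-1)$, and the box property again gives $(j+1,j-1)\in L$. ∎

A unique maximizer is a pin for the two steps perpendicular to it. Hence every unit step has a pin exactly when $L$ contains neither $(m,1)$ nor $(j+1,j-1)$.

### 4.2 Constructing a Jam

**Lemma 3.** *If $L$ contains neither $(m,1)$ nor $(j+1,j-1)$, there is a jammed pattern with eight agents, and there are two different jammed patterns for every $N\ge3m+10$.*

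*Proof.* With indices modulo 8, let

$$u_0=(m,0),\quad u_1=(j,j),\quad u_2=(0,m),\quad u_3=(-j,j),\quad u_{i+4}=-u_i.$$

Lemma 2 and symmetry give

$$u_i\cdot z<|u_i|^2\qquad\text{for all }z\in L\setminus\{u_i\}.\tag{1}$$

Choose integers $n_i\ge1$ with $\sum n_iu_i=0$. Take $n_0$ steps $u_0$, then $n_1$ steps $u_1$, and so on, and place an agent at each position of this closed walk.

*Only consecutive agents are linked.* Two non-consecutive positions cut the walk into two arcs of at least two steps each. Together the arcs contain at most ten runs of equal steps, so one arc contains at most five. For some $i$, this arc uses only $u_{i-2},\dots,u_{i+2}$, and it contains a step $u_i$ and a further step from $\{u_{i-1},u_i,u_{i+1}\}$. We have $u_i\cdot u_{i\pm1}>0$ and $u_i\cdot u_{i\pm2}=0$. The sum $z$ of the arc therefore satisfies $u_i\cdot z>|u_i|^2$. By (1), $z\notin L$, so the two positions are distinct and unlinked.

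*Every agent is blocked.* An agent between steps $p$ and $q$ has two unlinked neighbors, at offsets $-p$ and $q$. A safe action $e$ needs $p+e\in L$ and $q-e\in L$. By (1), this gives $p\cdot e<0<q\cdot e$, which is impossible if $p=q$. Otherwise, after applying a symmetry and possibly replacing $(p,q,e)$ by $(q,p,-e)$, we have $p=u_0$ and $q=u_1$. Then $e_1\le-1$ and $e_1+e_2\ge1$. Thus $e_2\ge2$, and $e$ is not a unit step.

*Sizes.* Taking $n_i=n_{i+4}$ gives every even $N\ge8$. Write $m/j=m'/j'$ in lowest terms. Then

$$j'u_0+j'u_2+m'u_5=0,\qquad j'u_0+\tfrac{m'}2(u_3+u_5)=0.$$

Use the first relation if $m'$ is odd, and the second if $m'$ is even. It has an odd number of steps, at most $3m$, and we may add its coefficients to the $n_i$. So every $N\ge3m+8$ occurs. For $N\ge3m+10$, take a ring of size $N-2$ and add either the steps $u_0,u_4$ or the steps $u_2,u_6$. The two results have different widths. ∎

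### 4.3 Reaching a Line

In Sects. 4.3 and 4.4, assume that some unit step is free. Define a forward step $f$, a free downward step $g$, and a spacing $\sigma$ by

$$(f,g,\sigma)=\begin{cases}\big((1,0),\,(0,-1),\,1\big)&\text{if }(m,1)\in L,\\ \big((1,1),\,(1,-1),\,2\big)&\text{otherwise.}\end{cases}$$

In the second case $(j+1,j-1)\in L$, so $m\ge2$. In both cases, therefore, $f-g\in L$. A cell $v$ has *column* $t=f\cdot v$ and *height* $h=-g\cdot v$. Let $\Lambda_N=\{0,f,\dots,(N-1)f\}$.

**Lemma 4.** *From every pattern of $N$ agents, $\Lambda_N$ is reachable with $O(mN^2)$ safe actions, none of which is taken from a local state that occurs in $\Lambda_N$.*

*Proof.* **Flattening.** Let $h_0$ be the least height of an agent, and suppose that the greatest height is at least $h_0+\sigma$. By connectivity, some highest agent has a lower neighbor. Among these agents, choose $v$ with the largest column. Its local state does not occur in $\Lambda_N$. By Lemma 1, every neighbor of $v$ is equal or linked to $v+g$.

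- If $v+g$ is empty, then $g$ is safe, and $v$ takes it.
- If $v+g$ is occupied, then $v+f$ is empty, since an agent there would have the lower neighbor $v+g$ and a larger column. As $v+f$ is linked to $v+g$, the action $f$ is safe, and $v$ takes it.

Repeat this while possible. No agent falls below $h_0$. Linked agents differ in height by at most $2m$, so there are at most $2mN^2$ actions $g$.

An action $f$ always leaves a column that holds at least two agents. An occupied column therefore stays occupied, and at most $N$ columns are ever occupied. Each agent leaves each column at most once, so there are at most $N^2$ actions $f$. The process thus ends with all agents in the strip $h_0\le h<h_0+\sigma$.

**Spacing.** The strip has one cell in each column, and consecutive cells differ by an axis step. Cells that are $k$ columns apart differ by $(k,0)$ if $\sigma=1$. If $\sigma=2$, they differ by $(\lceil k/2\rceil,\lfloor k/2\rfloor)$, up to exchanging the coordinates. By the box property, there is a $T$ with $\sigma\le T\le2m$ such that they are linked exactly when $k\le T$.

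Number the agents by column, and let $\gamma_k\in[1,T]$ be the gap between agents $k$ and $k+1$. If all gaps equal $\sigma$, the pattern is $\Lambda_N$. Otherwise, take the least $k$ with $\gamma_k\ne\sigma$. Agent $k$ sees this gap, so its state does not occur in $\Lambda_N$. Move it one cell along the strip so that $\gamma_k$ comes closer to $\sigma$.

If $k>1$, the gap $\gamma_{k-1}$ moves one unit from $\sigma$ toward the old value of $\gamma_k$. All gaps thus remain in $[1,T]$. The agent and its former neighbors are consecutive in the numbering, so the action is safe. It lowers $\sum_k k|\gamma_k-\sigma|$ by one, and this sum is initially at most $2mN^2$. ∎

### 4.4 Reaching a Thick Pattern

**Definition 5.** Let $B=\{-1,0,1\}^2$. A pattern is **thick** if it equals $C+B$, where $C$ is finite, nonempty and connected under axis steps.

For example, any polyomino enlarged by an integer factor of at least three is thick. Building such a pattern takes some care, because a moving agent may acquire distant links that it cannot safely drop.

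**Lemma 5.** *Every thick pattern $P$ of $N$ agents is reachable from $\Lambda_N$ with $O(N^2)$ safe actions.*

*Proof.* **From $\Lambda_N$ to a horizontal row.** There is nothing to do if $\sigma=1$. If $\sigma=2$, take a track with steps $(1,0)$ and $(0,1)$ that passes through $\Lambda_N$ and then continues east. Cells at most two apart on the track are linked. By the box property, an agent and its neighbors are consecutive among the agents on the track. A step along the track is therefore safe if it keeps all gaps in $\{1,2\}$.

Repeatedly advance the rearmost agent whose next cell is empty. This keeps the gaps in $\{1,2\}$, and the front agent advances only when all gaps are 1. Stop when the front agent has advanced $N-1$ cells and all gaps are 1. The agents now form a row, and each has moved at most $2N$ times.

**From the row to a bar.** Let the row be $\{(x,0):0\le x<N\}$. Let $r_1,r_2,\dots$ be the list

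$$(0,0),\ (0,1),\ (0,-1),\ (1,0),\ (1,1),\ (1,-1),\ (2,0),\ \dots$$

and let $W=\{r_1,\dots,r_N\}$. Fill the off-axis cells of $W$ in this order. For each one, the last agent of the row steps diagonally west onto the required line $y=\pm1$, and then walks west to its destination.

At each such step, the mover's neighbors on the axis form an interval, which is linked to its new cell. If the mover is off the axis, its neighbors on the same side lie to the west and stay linked to it. For any other off-axis neighbor $(x,\pm1)$, the box property shows that the agent at $(x,0)$ is also a neighbor. All these steps are therefore safe, and there are at most $N^2$ of them.

**From the bar to $P$.** Translate $P=C+B$ so that $c_0=(1,0)$ is an easternmost cell of $C$. Then $c_0+B=\{r_1,\dots,r_9\}$, and $P$ lies in $x\le2$, so it contains no later $r_i$.

List $C$ as $c_0,c_1,\dots$, where each $c_i$ with $i\ge1$ equals $c+e$ for an earlier cell $c$ and an axis step $e$. Let $e'$ be an axis step perpendicular to $e$. List $P$ as $p_1,\dots,p_N$ by starting with $r_1,\dots,r_9$ and appending, for each $i$ in turn,

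$$c_i+e,\qquad c_i+e+e',\qquad c_i+e-e',$$

omitting cells already listed. After stage $i$, all of $c_i+B$ has been listed. Put

$$X_k=\{p_1,\dots,p_k\}\cup\{r_{10},\dots,r_{N+9-k}\},\qquad 9\le k\le N.$$

Then $X_9=W$ and $X_N=P$. It remains to pass from $X_k$ to $X_{k+1}$.

Write $p=p_{k+1}$ and $r=r_{N+9-k}=(x_r,y_r)$, and let $Y=X_k\cup\{p\}$. Call a cell of $Y$ *interior* if its four axis neighbors lie in $Y$. Suppose that $p$ was listed at stage $i$. Go from $p$ to $c_i$, through earlier cells of $C$ to $c_0$, along the axis to $(x_r-1,0)$, and finally to $r$. This gives a simple path $p=z_0,z_1,\dots,z_s=r$ of unit steps. By the order of the two lists, $z_1,\dots,z_{s-1}$ are interior.

For $\ell=1,\dots,s$, move the agent at $z_\ell$ to $z_{\ell-1}$. Before this move, the occupied set is $Y\setminus\{z_{\ell-1}\}$. The move is thus safe if the cells of $Y$ linked to $z_\ell$ form a connected set.

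- If $z_\ell$ is interior, each such cell is equal or linked to one of the four axis neighbors of $z_\ell$, by the box property. These four cells are connected.
- If $z_\ell=r$, each such cell with $x<x_r$ is equal or linked to $r-(1,0)$. Each of the others has $x=x_r$ and is linked to $(x_r-1,0)$. The cells $r-(1,0)$ and $(x_r-1,0)$ lie in $Y$, are linked to $r$, and are equal or linked to each other.

So $X_{k+1}$ is reached with at most $N$ safe actions. ∎

### 4.5 The Planar Dichotomy

**Theorem 1.** *Let $L$ be a convex omni-directional layout, with the eight unit steps as actions.*

*(a) If $(m,1)\in L$ or $(j+1,j-1)\in L$, then:*

1. *no pattern is jammed;*
2. *the baseline behavior for $\Lambda_N$ forms and keeps $\Lambda_N$ with probability one, from every pattern of $N$ agents;*
3. *every thick pattern of $N$ agents is reachable from every pattern of $N$ agents with $O(mN^2)$ safe actions, and from some start it requires $\Omega(mN^2)$ actions. Both constants are absolute.*

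*(b) Otherwise, for every $N\ge3m+10$, jammed patterns of $N$ agents exist, and no pattern of $N$ agents is reachable from all the others.*

*Proof.* In case (a), Lemma 4 gives a safe action in every pattern other than $\Lambda_N$. In $\Lambda_N$, the action $g$ is safe by Lemma 1. This proves statement 1.

The baseline behavior is a Markov chain on the finitely many patterns of $N$ agents. The state $\Lambda_N$ is absorbing, and by Lemma 4 it is accessible from every state. This proves statement 2.

Lemmas 4 and 5 give the upper bound in statement 3. For the lower bound, start with agents at $(im,0)$ for $0\le i<N$. A thick pattern has $N\ge9$ and width at most $N/3$. For each $i<N/4$, agents $i$ and $N-1-i$ must together take at least $m(N/2-1)-N/3\ge mN/18$ actions.

Part (b) follows from Lemma 3, since neither of its two jams can be left. ∎

**Corollary 1.** *With unit steps in the plane, a round sensor of range $\rho\ge\sqrt2$ admits a jam exactly when*

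$$m\le\rho<\sqrt{m^2+1}\quad\text{for positive integers }m,j\text{ with }m^2-2j^2=1.$$

*These values of $m$ are $3,17,99,577,\dots$, with $m_{k+1}=6m_k-m_{k-1}$. Theorem 1(a) holds at every other range $\rho\ge\sqrt2$.*

*Proof.* The condition $(m,1)\notin L$ says that $R=m^2$. The condition $(j+1,j-1)\notin L$ says that $R\in\{2j^2,2j^2+1\}$. Since $\sqrt2$ is irrational, both hold exactly when $R=m^2=2j^2+1$. The positive solutions of this equation are given by $m+j\sqrt2=(3+2\sqrt2)^k$ for $k\ge1$. ∎

**Example.** At $\rho=3$, these eight agents are jammed:

$$(0,0),\ (3,0),\ (5,2),\ (5,5),\ (3,7),\ (0,7),\ (-2,5),\ (-2,2).$$

## 5 Checking if a swarm in space can jam

In three dimensions, the pins for different actions need not fit together into a ring. We instead build a large cage of nearly taut chains. Its geometry blocks all actions except at a few extreme points, where we insert the pins.

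### 5.1 Preliminaries

Let $L\subset\mathbb Z^3$ be round. Since $L$ depends only on $R$, we take $\rho=\sqrt R$. Fix a finite nonempty set $\mathcal A=-\mathcal A$ of primitive integer vectors, so that the only actions parallel to $e$ are $\pm e$. An integer vector $a$ is a pin for $e$ exactly when

$$0\le R-|a|^2<|e|^2-2|a\cdot e|.\tag{2}$$

Call an integer vector $a$ **taut** if $R-\rho^{2/3}\le|a|^2\le R$. For each fixed $\kappa>0$, all large $R$, and all $e\in\mathcal A$,

$$a\text{ taut and }a\cdot e\le-\kappa|a|\quad\Longrightarrow\quad a-e\notin L,\tag{3}$$

because $|a-e|^2\ge R-\rho^{2/3}+2\kappa|a|>R$.

**Lemma 6.** *Let $b\ne0$ be an integer vector and $U$ an open circular cone with axis $b$. For all large $R$ there is a positive integer $M_0$ with the following property. For each $c\in\mathbb Z^3$ and all sufficiently large multiples $M$ of $M_0$, the vector $Mb+c$ is a sum of taut vectors in $U$.*

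*Proof.* Let $S$ be the set of taut vectors in $U$. Fix nonzero integer vectors $u\in U$ and $w\perp u$. Put $a_0=(\lfloor\rho/|u|\rfloor-1)u$, so that $R-|a_0|^2=\Theta(\rho)$. Let $k$ be the largest integer with $|a_0|^2+k^2|w|^2\le R$. Then $k=\Theta(\sqrt\rho)$. The vectors $a_0+kw$ and $a_0+(k-1)w$ lie in $L$, have squared length $R-O(\sqrt\rho)$, and have directions tending to that of $u$. Both belong to $S$ for large $R$. This has two consequences.

First, apply it to three independent integer vectors in $U$ whose cone has $b$ in its interior. For large $R$, the vector $b$ is then interior to the cone generated by $S$. It is therefore a combination of all elements of $S$ with strictly positive rational coefficients. Write $M_0b=\sum_{a\in S}\lambda_aa$ with integers $\lambda_a\ge1$.

Second, $w$ lies in the group generated by $S$ for large $R$. Choose a nonzero integer vector $w_0\perp b$. For a fixed large integer $\ell$, let $w_1,w_2,w_3$ be $\ell w_0$ plus the three coordinate vectors. Each $w_i$ is nearly orthogonal to $b$, so the projection of $b$ onto $w_i^\perp$ is a rational vector in $U$. The construction thus applies to each of $w_0,\dots,w_3$, and $S$ generates $\mathbb Z^3$ for large $R$.

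Now write $c=\sum_{a\in S}\mu_aa$ with integers $\mu_a$. The coefficients $(M/M_0)\lambda_a+\mu_a$ are nonnegative for large $M$. ∎

### 5.2 Frame Construction

**Definition 6.** Suppose that a unit vector $n_e\perp e$ is given for each action $e$. A **frame** is a finite connected graph in $\mathbb R^3$ whose edges are straight and meet only at common endpoints. It has a separate distinguished vertex $v_e$, called an *apex*, for each action. Writing $D(v)$ for the set of unit directions of the edges leaving $v$, we require the following.

- **F1:** No edge is orthogonal to an action.
- **F2:** Any two edges at a vertex make an angle greater than $60^\circ$.
- **F3:** If $v$ is not an apex, then for each action $e'$ some $b\in D(v)$ has $b\cdot e'<0$.
- **F4:** $D(v_e)$ is the union of nonempty sets $D^+$ and $D^-$, whose members have respectively positive and negative inner product with $n_e$. For each action $e'\ne\pm e$, both $D^-\cup\{n_e\}$ and $D^+\cup\{-n_e\}$ contain a vector with negative inner product with $e'$.

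**Lemma 7.** *For every choice of the vectors $n_e$, there is a frame with integer vertices.*

*Proof.* **A polytope with wide angles.** Write $\hat e=e/|e|$. Choose a pole on the unit sphere so that:

- no $\hat e$ is a pole;
- the points $\hat e$ have distinct latitudes and distinct longitudes;
- the east and north directions at $\hat e$ are orthogonal to no action other than $\pm e$.

Any pole outside a finite union of great circles will do. No $\hat e$ lies on the equator, since $\hat e$ and $-\hat e$ have different latitudes.

For small $\varepsilon>0$, choose a finite set of longitudes with gaps of at most $30^\circ$, and a finite set of latitudes in $(-90^\circ,90^\circ)$ that includes $0$. For each $\hat e$, with longitude $\theta$ and latitude $\phi$, arrange that $\theta-\varepsilon/\cos\phi,\ \theta,\ \theta+\varepsilon/\cos\phi$ are consecutive longitudes, and that $\phi-\varepsilon,\ \phi,\ \phi+\varepsilon$ are consecutive latitudes.

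Let $\Pi$ be the polytope bounded by the tangent planes to the sphere at all points of this grid and at the two poles. Its section at height $z\in[-1,1]$ is $\lambda(z)Q$. Here $Q$ is the polygon tangent to the unit circle at the chosen longitudes, and

$$\lambda(z)=\min_\phi\frac{1-z\sin\phi}{\cos\phi}>0.$$

The faces of $\Pi$ are thus trapezoids and two polar caps. A slanted edge at latitude $\phi$ has direction $(-q\tan\phi,\,1)$, where $q$ is a vertex of $Q$. There are three kinds of angles at a vertex.

- Two horizontal edges meet at an angle of $Q$, which is at least $150^\circ$.
- A slanted edge deviates from the north direction of its trapezoid by $\arctan(|\sin\phi|\tan(\beta/2))\le15^\circ$, where $\beta$ is a longitude gap. It therefore meets a horizontal edge at an angle of at least $75^\circ$.
- Two slanted edges leave a common vertex in directions $(-q\tan\phi',1)$ and $(q\tan\phi,-1)$, for consecutive latitudes $\phi<\phi'$. Their inner product is $-1-|q|^2\tan\phi\tan\phi'$. This is negative because $0$ is a chosen latitude.

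So the edge graph of $\Pi$ satisfies F2.

Let $F_e$ be the face that touches the sphere at $\hat e$. Tangent planes at points an angle $\psi$ apart meet at distance $\tan(\psi/2)$ from these points. Hence, as $\varepsilon\to0$, the set $(F_e-\hat e)/\varepsilon$ tends to the centered unit square with sides running east and north. For small $\varepsilon$, the faces $F_e$ are disjoint, and no side of $F_e$ is orthogonal to an action other than $\pm e$.

**A roof on each face $F_e$.** Measure angles in the plane of $F_e$ so that the normals of the limiting square's sides lie at multiples of $90^\circ$ and $n_e$ lies in $[0^\circ,45^\circ]$. The symmetries of the square make this possible. Put $v_e=\hat e$, and draw four *legs* from it to the boundary of $F_e$, in the directions

$$D^+=\{-20^\circ,\ 80^\circ\},\qquad D^-=\{160^\circ,\ 260^\circ\}.$$

For small $\varepsilon$, the legs end at interior points of the four sides. These points become new vertices, the *feet*. The acute angles at the feet tend to $70^\circ$ or $80^\circ$, so F2 still holds. Fix such an $\varepsilon$.

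The vector $n_e$ lies strictly between the two members of $D^+$, within $80^\circ$ of each, and $D^-=-D^+$. Thus $D^+\cup\{-n_e\}$ and $D^-\cup\{n_e\}$ each positively span $e^\perp$. Every action $e'\ne\pm e$ has a nonzero projection onto $e^\perp$, so F4 holds.

Now raise each apex by $2\eta\hat e$ and its four feet by $\eta\hat e$. Take $\eta>0$ small enough to preserve the embedding and all strict inequalities on angles and inner products. We check F3.

- At a foot on $F_e$, one of the two edges along the side serves for any $e'\ne\pm e$. Both of these edges serve for $e'=e$, and the leg serves for $e'=-e$.
- At a vertex of $\Pi$ outside $F_{-e'}$, the function $x\mapsto e'\cdot x$ does not attain its minimum over $\Pi$. It therefore decreases along some edge.
- At a vertex of $F_{-e'}$, an edge to a raised foot has positive inner product with $-e'$.

Conditions F2–F4 and the embedding are open conditions on the vertex positions. Condition F1 excludes finitely many hyperplanes. We can therefore perturb the vertices to rational positions that satisfy all the conditions, and then clear denominators. ∎

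### 5.3 Jamming Criterion

**Theorem 2.** *Let $\mathcal A\subset\mathbb Z^3$ be a finite nonempty symmetric set of primitive vectors. There is an $R_0=R_0(\mathcal A)$ such that, for $R\ge R_0$, the round layout admits a jammed pattern if and only if every action has a pin.*

*Proof.* **A free action excludes jams.** Let $e$ be free and $\rho\ge2|e|$. In any pattern, take an agent $v$ that minimizes $e\cdot v$. By Lemma 1, each of its neighbors is equal or linked to $v+e$. If $v+e$ is empty, then $e$ is safe. Otherwise $-e$ is safe, since $v-e$ is empty and linked to $v+e$.

**Pins produce a jam.** Suppose, for a contradiction, that there are infinitely many $R$ for which every action $e$ has a pin $a_e$ but no jam exists. By (2), these pins are taut for large $R$, and $a_e\cdot e$ is bounded. Pass to a subsequence along which each $a_e/|a_e|$ converges to a unit vector $n_e\perp e$. Fix a frame for these vectors by Lemma 7.

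Choose small constants $\delta,\kappa>0$ such that the inequalities in F1–F4 hold with margin $\kappa$ whenever the edge directions and the $n_e$ are changed by angles of at most $\delta$. Require also that $\delta<30^\circ$, and that $|b|\tan\delta<\Delta/3$ for every edge vector $b$, where $\Delta$ is the least distance between disjoint edges. Next take $R$ large in the subsequence. Finally, take $M$ large and divisible by the numbers $M_0$ that Lemma 6 gives for the edges, with cones of half-angle $\delta$.

Place an agent at $Mv$ for each vertex $v$. At an apex, call this agent $A_e^-$, and add a second agent $A_e^+=A_e^-+a_e$. Attach the edges in $D^\pm$ to $A_e^\pm$. The end agents of an edge $b$ then differ by $Mb+c$, where $c$ is independent of $M$ and $|c|\le2\rho$. By Lemma 6, we can join them by a chain of agents whose steps are taut and lie within angle $\delta$ of $b$. The resulting set is connected.

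We claim that its only links are the chain steps and the pairs $A_e^-A_e^+$. Each step has length $\rho-o(1)$ as $R\to\infty$. Every agent lies on a chain, so there are four cases.

1. Non-consecutive agents of one chain are at least $2(\rho-o(1))\cos\delta>\rho$ apart.
2. Suppose that two chains start at the same agent $A$. Take an agent other than $A$ on each. Their distances $s,s'$ from $A$ are at least $\rho-o(1)$, and they subtend an angle $\psi\ge\pi/3+\kappa$ at $A$. Their squared distance is at least $2ss'(1-\cos\psi)>\rho^2$.
3. Suppose that two chains start at $A_e^-$ and $A_e^+$. By F4, they recede from each other in the direction of $a_e$. Except for the pair $A_e^-A_e^+$, their agents are at least $|a_e|+\kappa(\rho-o(1))>\rho$ apart.
4. The chain of an edge $b$ stays within $M|b|\tan\delta+O(\rho)$ of the enlarged edge. Chains of disjoint edges are thus at least $M\Delta/3-O(\rho)>\rho$ apart.

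This proves the claim, and shows that the agents occupy distinct cells. Since the chains are long, the links form no triangle. An action $e'$ can therefore be safe only if $a-e'\in L$ for every offset $a$ of a neighbor.

This condition fails for every agent and every action. Inside a chain, it fails by (3) and F1. At a vertex that is not an apex, it fails by (3) and F3. At $A_e^\pm$, it fails by (3) and F4 if $e'\ne\pm e$, and it fails for $e'=\pm e$ because $a_e$ is a pin. The pattern is jammed, which is the desired contradiction. ∎

### 5.4 Unit Steps

**Corollary 2.** *With the 26 unit steps and $R$ sufficiently large, a round sensor in $\mathbb Z^3$ admits a jam exactly when all of the following hold, each for some integers $x,y$:*

1. *$R=x^2+y^2$;*
2. *$R$ or $R-1$ equals $2x^2+y^2$;*
3. *one of $R$, $R-1$, $R-2$ and $3R-1$ equals $2(x^2+xy+y^2)$.*

*The number of values $R\le X$ that admit a jam is $\Omega(X/\log X)$ and $O(X/\sqrt{\log X})$. In the plane it is $\Theta(\log X)$.*

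*Proof.* By symmetry, it suffices to solve (2) for three actions. For $e=(0,0,1)$ and $e=(1,1,0)$, it forces $a\cdot e=0$ and gives conditions 1 and 2.

For $e=(1,1,1)$, there are two possibilities. The first is $a=(x,y,-x-y)$ with $R-|a|^2\in\{0,1,2\}$, which gives the first three options in condition 3. The second is $a\cdot e=\pm1$ with $|a|^2=R$. Writing $a=(z+x,\,z,\,z-y)$, we have

$$3|a|^2-(a\cdot e)^2=2(x^2+xy+y^2),\qquad a\cdot e=3z+x-y.$$

This gives the fourth option. Conversely, the fourth option forces $x\not\equiv y\pmod3$, so some $z$ gives $a\cdot e=\pm1$ and hence $|a|^2=R$. Theorem 2 now yields the criterion.

There are $O(X/\sqrt{\log X})$ sums of two squares up to $X$ (Landau 1908), which gives the upper bound. Every prime $p\equiv1\pmod{24}$ is represented by each of $x^2+y^2$, $x^2+2y^2$ and $x^2+3y^2$ (Cox 1989), and hence also by $x^2+xy+y^2$. So $R=2p$ satisfies all three conditions. The prime number theorem for arithmetic progressions gives the lower bound. The planar count follows from Corollary 1. ∎

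Small ranges can jam as well.

**Proposition 2.** *For every integer $k\ge1$, the round layout in $\mathbb Z^3$ with $R=2k^2$ has a pattern of 24 agents that is jammed for the unit steps.*

*Proof.* Take $k$ times the permutations of $(0,\pm1,\pm2)$, the vertices of a truncated octahedron. By symmetry, it suffices to consider $k(2,1,0)$. Its squared distance to the vertex $k(x,y,z)$ is $k^2(10-4x-2y)$. Its neighbors are therefore $k(1,2,0)$ and $k(2,0,\pm1)$. So the links are the edges of the polyhedron, and the set is connected.

The three neighbors are pairwise unlinked and lie at squared distance exactly $R$. A safe action $e$ must thus have positive inner product with $(-1,1,0)$, $(0,-1,1)$ and $(0,-1,-1)$. This means $e_1<e_2<-|e_3|$, so $e_1\le-2$. ∎

## 6 Discussion

### 6.1 Choosing a Sensor

Theorem 1(b) does not contradict the convergence theorem of Coppola et al. It shows that, for some sensors, the uniqueness assumption of that theorem fails for every large target. Looking up two cells of the layout detects this, with no enumeration of patterns.

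Increasing the range can introduce jams, because it also enlarges the set of starts that count as connected. A designer can avoid a bad range by ignoring the longest links, but the guarantee then covers only the starts that are connected without them.

A good planar sensor need not remain good in space. Coppola et al. simulate a range of $1.6$ grid spacings, and expect their method to extend to three dimensions. This range has $R=2$. It satisfies Theorem 1(a) in the plane, but in $\mathbb Z^3$ it admits the jam of Proposition 2.

### 6.2 Scope of the Results

For lines, Theorem 1 proves convergence of the baseline behavior. For thick patterns, it proves that a short sequence of safe actions exists. It does not say that a reactive behavior finds this sequence, and it does not bound the expected time of the baseline.

Theorem 2 decides whether a jam exists, but not which patterns are reachable when there is none. Its proof gives no explicit value of $R_0$. All results use Assumption A3, so coordinated simultaneous moves are outside their scope.

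## 7 Conclusion and Future Work

For convex omni-directional sensors with unit steps in the plane, and for large round sensors in space, a safe swarm can jam exactly when every action has a pin. A question about swarms of all sizes is thereby reduced to a test on single links. For round planar sensors, the test is Pell's equation, and every range $\rho\ge\sqrt2$ that avoids it allows all thick patterns to be reached from all connected starts.

Three questions remain. Does the criterion of Corollary 2 hold for every $R$? Does the absence of jams in space imply that some pattern is reachable from all starts? And in the plane, is there a sensor without jams for which some thin pattern cannot be reached from a line?

## References

Akitaya HA, Fekete SP, Kramer P, Molaei S, Rieck C, Stock F, Wallner T (2024) Sliding squares in parallel. arXiv:2412.05523

Ando H, Oasa Y, Suzuki I, Yamashita M (1999) Distributed memoryless point convergence algorithm for mobile robots with limited visibility. IEEE Transactions on Robotics and Automation 15(5)

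Bose P, Dujmović V, Hurtado F, Morin P (2009) Connectivity-preserving transformations of binary images. Computer Vision and Image Understanding 113

Braun M, Castenow J, Meyer auf der Heide F (2020) Local gathering of mobile robots in three dimensions. arXiv:2005.07495

Cannon S, Daymude JJ, Randall D, Richa AW (2016) A Markov chain algorithm for compression in self-organizing particle systems. arXiv:1603.07991

Castenow J, Götte T, Knollmann T, Meyer auf der Heide F (2021) The Max-Line-Formation problem. arXiv:2109.11856

Coppola M, Guo J, Gill EKA, de Croon GCHE (2018) Provable emergent pattern formation by a swarm of anonymous, homogeneous, non-communicating, reactive robots with limited relative sensing and no global knowledge or positioning. arXiv:1804.06827

Cox DA (1989) Primes of the Form $x^2+ny^2$. Wiley

Daymude JJ, Harasha NC, Richa AW, Yiu R (2021) Deadlock and noise in self-organized aggregation without computation. arXiv:2108.09403

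Dumitrescu A, Pach J (2006) Pushing squares around. Graphs and Combinatorics 22

Fischer M, Jung D, Meyer auf der Heide F (2017) Gathering anonymous, oblivious robots on a grid. arXiv:1702.03400

Flocchini P, Prencipe G, Santoro N, Widmayer P (2005) Gathering of asynchronous robots with limited visibility. Theoretical Computer Science 337

Gordon N, Wagner IA, Bruckstein AM (2004) Gathering multiple robotic a(ge)nts with limited sensing capabilities. In: Ant Colony Optimization and Swarm Intelligence (ANTS 2004). Springer

Landau E (1908) Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. Archiv der Mathematik und Physik (3) 13

Madras N, Sokal AD (1987) Nonergodicity of local, length-conserving Monte Carlo algorithms for the self-avoiding walk. Journal of Statistical Physics 47

Navarra A, Piselli F (2023) Asynchronous silent programmable matter: line formation. arXiv:2307.16731
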